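# A 0.382-Approximation for Co-opetition Equilibrium in Adversarial Team Games of Any Size

Claude

*Autonomous unpublished manuscript*

## Abstract

When allies with different interests face a common opponent, a coordinator can correlate their actions but cannot make them obey. The Co-opetition Equilibrium (CoE) models this situation, and finding one is PPAD-hard. We ask how much regret the team must tolerate before an efficient algorithm can bring the adversary close to a best response. With utilities in $[0,1]$, elementary mixing gives team regret $\varepsilon$ and adversary regret $1-\varepsilon$. We obtain team regret $\varepsilon+\delta$ and adversary regret $1-\sqrt{\varepsilon}+\delta$, in time polynomial in the size of the normal form and $1/\delta$. In particular, a $0.382$-approximate CoE is computable in polynomial time for any number of team players. For fixed $\delta$, the same guarantee holds in expected polynomial time for succinct games.

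We also show that slack for the team is needed. Suppose the adversary has a fixed number $K\ge3$ of actions and the team's regret must be exponentially small. Then adversary regret $1-2/K$ is attainable in polynomial time in normal-form games, and every smaller constant is PPAD-hard, even with two team players. In succinct games, every constant below $1$ is PPAD-hard for some inverse-polynomial team regret.

**Keywords:** Co-opetition; Adversarial team games; Approximate equilibrium; PPAD

## 1 Introduction

Agencies that guard a port, or states that police a shared fishery, have a common opponent but bear different costs. A joint plan must give each of them a reason to follow it, and it must anticipate the opponent's response. Adversarial team games describe such conflicts.

Most work on these games gives all team players one utility function [2, 3, 18]. Zhang [19] dropped this assumption and introduced the Co-opetition Equilibrium (CoE). In a CoE, the team plays a Correlated Equilibrium (CE) of the game induced by the adversary's strategy, and the adversary best responds using independent randomness. Every Nash Equilibrium (NE) induces a CoE, and a team of one recovers two-player NE. Thus a CoE always exists but is PPAD-hard to find [19]. Under the Exponential Time Hypothesis for PPAD, there is not even a polynomial-time approximation scheme [15].

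However, this leaves open which constant accuracy is attainable. Computing an approximate NE of the whole game is a poor route, because the standard guarantees tend to the trivial value $1$ as the number of players grows [5]. The two-player algorithms that beat $1/2$ [5, 8, 9, 17] use a single payoff matrix for each side, which a heterogeneous team lacks. The two sides also have different roles, so their errors deserve separate budgets. We therefore study the trade-off between team regret and adversary regret.

**Contributions.** For utilities in $[0,1]$, we prove the following.

1. In normal-form games with a fixed number $K\ge 3$ of adversary actions and exponentially small team regret, the threshold between polynomial time and PPAD-hardness is adversary regret $1-2/K$ (Theorems 1 and 2).
2. In succinct games, every constant adversary regret below $1$ is PPAD-hard for some inverse-polynomial team regret (Theorem 3).
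3. Our main result is an algorithm that attains team regret $s^2+\delta$ and adversary regret $1-s+\delta$, for any $s\in(0,1)$. It runs in time polynomial in the size of the normal form and $1/\delta$ (Theorem 4). This gives a $0.382$-approximate CoE for teams of every size.
4. For fixed $\delta$, a randomized algorithm attains the same guarantee in expected polynomial time in succinct games, where the team has exponentially many joint actions (Theorem 5).

## 2 Preliminaries

An **adversarial team game** has a team $T=\{1,\dots,n-1\}$ and an adversary $n$. Team player $i$ has an action set $A_i$ of size at most $m$, and $A_T=\prod_{i\in T}A_i$. The adversary's action set is $[K]$. Every player has a rational utility function $u_i:A_T\times[K]\to[0,1]$. We assume no relation among these functions.

A profile $(x,y)$ consists of $x\in\Delta(A_T)$ and $y\in\Delta([K])$, sampled independently. We identify actions with unit vectors. A **deviation** of $i\in T$ is a stochastic matrix $\sigma$ on $A_i$. Let $x^{i,\sigma}$ be the distribution obtained when $i$ replaces her recommendation $a_i$ by a sample from $\sigma(\cdot\mid a_i)$. Her gain is
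$$D_{i,\sigma}(x,y)=u_i(x^{i,\sigma},y)-u_i(x,y).$$
The profile is a **CoE** if every such gain is nonpositive and $y$ is a best response to $x$. In any finite game, an **$\eta$-CE** is a joint distribution under which no deviation gains more than $\eta$.

A **normal-form** game lists all utilities. A **succinct** game gives $n,m,K$ in unary, together with a Boolean circuit that computes the utilities of a pure profile. In both cases, an algorithm outputs $x$ by listing its support and probabilities.

Write $a_+=\max(a,0)$. A **linear circuit** is a sequence of gates $v_j=(\ell_j)_+$, where $\ell_j$ is a rational affine function of the inputs and the earlier gates. Such circuits express $\max$, $\min$ and $\operatorname{clamp}(a)=a_+-(a-1)_+$.

We use four known facts.

**(F1)** Every finite game has a CE, and in normal form one is found by linear programming. In a succinct game, an $\eta$-CE of polynomial support is found in expected time polynomial in the input size and $1/\eta$. One runs no-swap-regret learning, checks the empirical distribution, and repeats if necessary [4, 12].

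**(F2)** For linear rewards on a polytope, online gradient ascent has average regret at most $\eta$ after a number of rounds polynomial in $1/\eta$, the diameter and the gradient bound [20].

**(F3)** Given a linear circuit for $F:\Delta([3])\to\Delta([3])$ and $\eta\in(0,1)$ in binary, it is PPAD-hard to find $p$ with $\|F(p)-p\|_1<\eta$.

Mehta [14, Theorem 14] proves this for exact fixed points of a map $F_0$ of the unit square. To pass to the triangle, let the first two coordinates of $F(p)$ be $\frac12F_0(\min(1,2p_1),\min(1,2p_2))$. To pass to approximate fixed points, minimize the residual over the linear piece containing $p$. This is a linear program whose value has polynomial bit length, so for exponentially small $\eta$ the value is zero.

**(F4)** There is a constant $\varepsilon_0>0$ such that finding an $\varepsilon_0$-NE is PPAD-hard in polymatrix games with degree three, two actions per player and edge payoffs in $[0,1]$ [16].

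## 3 Approximate Co-opetition Equilibrium

**Definition 1.** The *team regret* and the *adversary regret* of $(x,y)$ are
$$R_T(x,y)=\max_{i\in T,\ \sigma}D_{i,\sigma}(x,y),\qquad R_n(x,y)=\max_{b\in[K]}u_n(x,b)-u_n(x,y).$$
The profile is an **$(\alpha,\beta)$-CoE** if $R_T\le\alpha$ and $R_n\le\beta$. An **$\varepsilon$-CoE** is an $(\varepsilon,\varepsilon)$-CoE.

Both regrets lie in $[0,1]$ and are convex in $x$. The bound on $R_T$ protects every team player, including against deviations that depend on her recommendation.

The two-player argument of Daskalakis, Mehta and Papadimitriou [7] gives a baseline.

**Proposition 1.** *For rational $t\in[0,1]$, a $(t,1-t)$-CoE of a normal-form game is computable in polynomial time.*

*Proof.* Fix an adversary action $b$. Let $x$ be a CE of the team against $b$, let $b'$ be a best response to $x$, and put $y=(1-t)b+tb'$. A team deviation gains at most $0$ against $b$ and at most $1$ against $b'$. The adversary best responds with probability at least $t$. ∎

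This yields a $\frac12$-CoE. Even with a team of one, strategies of bounded support cannot guarantee a smaller constant [10].

## 4 Computational Complexity with Small Team Regret

We first show that a team with very small regret can be made to evaluate a circuit on the adversary's mixed strategy. Both hardness results follow by choosing the circuit.

### 4.1 Circuit Evaluation by the Team

The next lemma combines Mehta's encoding of circuits as linear programs [14] with the fact that correlation does not change equilibrium marginals in separable zero-sum games [6].

**Lemma 1.** *Let a linear circuit with $J$ gates and depth $h$ compute $G:\Delta([K])\to[0,1]^K$ at $K$ of its gates. Let $\Gamma\ge1$ bound the absolute values of all coefficients and gate values. In polynomial time one can construct a succinct game in which $R_T(x,y)\le\varepsilon$ implies*
$$|u_n(x,b)-G_b(y)|\le(4J\Gamma)^{h+4}\varepsilon\qquad\text{for all }b.$$
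*For fixed $K$, the game can be taken in normal form with two team players.*

*Proof.* The team has three kinds of players.

- For each output gate, an *output player* sets its value to $0$ or $1$.
- An *evaluator* sets at most one of the remaining gates to $J\Gamma$ and the others to $0$.
- A *checker* picks $k\in\{0,\dots,J\}$.

The first $K+1$ players thus determine a vector $v\ge0$. The adversary's utility from action $b$ is the bit chosen by output player $b$.

Let $d_j\in[h]$ be the depth of gate $j$, and put $\omega_j=(4J\Gamma)^{-d_j}$. Define
$$\Phi(v,k,b)=\omega\cdot v+\mathbf 1[k\ne0]\,\big(\ell_k(b,v)-v_k\big).$$
On pure profiles $|\Phi|\le7J\Gamma^2$. The checker receives $\frac12+\Phi/(14J\Gamma^2)$, and every other team player receives $\frac12-\Phi/(14J\Gamma^2)$.

Suppose $R_T(x,y)\le\varepsilon$ and put $\varepsilon'=14J\Gamma^2\varepsilon$. Let $v^*$ be the true gate values on input $y$, and let $\bar v=\mathbb E_xv$.

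Each of the first $K+1$ players has a mixed action whose mean is her part of $v^*$. Since $\Phi$ is affine in $v$, the gains from these deviations add. Hence
$$\mathbb E\,\Phi(v,k,y)\le\mathbb E\,\Phi(v^*,k,y)+(K+1)\varepsilon'\le\omega\cdot v^*+(K+1)\varepsilon',$$
where the last step uses $v_k^*\ge\ell_k(y,v^*)$.

Let $t=\max_k(\ell_k(y,\bar v)-\bar v_k)_+$. The checker's constant deviations give $\omega\cdot\bar v+t\le\mathbb E\,\Phi+\varepsilon'$. With $\xi=\bar v-v^*$, we obtain
$$\omega\cdot\xi+t\le(K+2)\varepsilon'.\tag{1}$$

For each gate,
$$\bar v_j\ge\ell_j(y,\bar v)_+-t\ge v_j^*-t-\Gamma\sum_{k:\,d_k<d_j}|\xi_k|.$$
Therefore $|\xi_j|\le\xi_j+2t+2\Gamma\sum_{k:\,d_k<d_j}|\xi_k|$. Multiply by $\omega_j$ and sum over $j$. We have $2\sum_j\omega_j\le1$, and $\omega_j\le\omega_k/(4J\Gamma)$ whenever $d_k<d_j$. Thus
$$\sum_j\omega_j|\xi_j|\le\omega\cdot\xi+t+\tfrac12\sum_j\omega_j|\xi_j|.$$
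By (1), $|\xi_j|\le2(K+2)\varepsilon'(4J\Gamma)^h\le(4J\Gamma)^{h+4}\varepsilon$. The claim follows because $u_n(x,b)$ is the coordinate of $\bar v$ at output $b$.

For fixed $K$, merge the first $K+1$ players into one player with at most $(J+1)2^K$ actions. The same proof applies. ∎

### 4.2 The Threshold for a Fixed Number of Adversary Actions

**Theorem 1.** *In a normal-form game with $K\ge2$, an $(\varepsilon,1-2/K)$-CoE is computable in time polynomial in the input size and $\log(1/\varepsilon)$.*

*Proof.* Let $y^0$ be uniform, let $x^0$ be a CE of the team against it, and let $b$ be a best response to $x^0$. Put $y^t=(1-t)y^0+tb$. For each $t$ that we examine, compute a CE $x^t$ against $y^t$.

If $b$ is a best response to $x^1$, then $(x^1,b)$ is a CoE. Otherwise, bisection finds $t,t'$ with $|t-t'|\le\varepsilon/2$ such that $b$ is a best response to $x^t$ but not to $x^{t'}$. Let $x$ be the last point of the segment from $x^t$ to $x^{t'}$ at which $b$ is a best response. At $x$, some $b'\ne b$ is also a best response.

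The strategy $y^t$ puts mass at least $2/K$ on $\{b,b'\}$, so $R_n(x,y^t)\le1-2/K$. By convexity, $R_T(x,y^t)\le\|y^t-y^{t'}\|_1\le\varepsilon$. ∎

For the matching lower bound we need a map that rewards at most two actions at a time. Gao, Roghani, Rubinstein and Saberi [11] proved the underlying phenomenon: finding even three colors in a Sperner coloring is PPAD-hard. We give a direct construction of the version needed for linear circuits.

**Theorem 2.** *Fix $K\ge3$ and a rational $\delta\in(0,1-2/K)$. Given $\varepsilon>0$ in binary, finding an $(\varepsilon,1-2/K-\delta)$-CoE is PPAD-hard, even in normal-form games with two team players.*

*Proof.* Take $F$ and $\eta$ from (F3). For $v\in\mathbb R_{\ge0}^3$, let $\hat F(v)=\|v\|_1F(v/\|v\|_1)$, with $\hat F(0)=0$. Multiplying every constant term of the circuit by $v_1+v_2+v_3$ gives a linear circuit for $\hat F$. Define $\rho(v)=(v-\hat F(v))_+$ coordinatewise.

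Since $\hat F\ge0$ and the coordinates of $v-\hat F(v)$ sum to zero:

1. $0\le\rho(v)\le v$;
2. some coordinate of $\rho(v)$ is zero;
3. $\|\rho(v)\|_1\ge\frac\eta2\|v\|_1$, unless $v/\|v\|_1$ solves (F3).

Let $\gamma=\delta/5$. Given $y$, start from the vector $w$ with $w_b=(1/K+\gamma-y_b)_+$. It satisfies $\|w\|_1\ge\gamma$. For each three-element subset of $[K]$ in turn, apply $\rho$ to those three coordinates of $w$. Finally put
$$G_b(y)=\min\big\{1,\ 2\gamma^{-1}(2/\eta)^{K^3}w_b\big\}.$$

By properties 1 and 2, every triple contains a zero of the final $w$. So at most two coordinates of $G(y)$ are positive, and each of them has $y_b<1/K+\gamma$. Hence $G(y)\cdot y\le2/K+2\gamma$.

Suppose that no application of $\rho$ meets a solution of (F3). Then property 3 gives $\|w\|_1\ge\gamma(\eta/2)^{K^3}$, and so $\max_bG_b(y)=1$.

The circuit for $G$ has polynomial size, with $\Gamma$ at most exponential. Apply Lemma 1 with $\varepsilon=\gamma(4J\Gamma)^{-h-4}$, which has polynomial bit length. If $R_T(x,y)\le\varepsilon$ and evaluating $G(y)$ meets no solution, then
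$$R_n(x,y)\ge1-2/K-4\gamma>1-2/K-\delta.$$
Thus every $(\varepsilon,1-2/K-\delta)$-CoE yields a solution of (F3). ∎

**Remark.** The two team utilities sum to $1$. Adding a team player with one action and utility $1-u_n$ makes the game constant-sum, as in [19].

### 4.3 Inverse-Polynomial Team Regret

**Theorem 3.** *For every fixed rational $\delta\in(0,1)$ there is a constant $C$ such that finding an $(S^{-C},1-\delta)$-CoE of a succinct game of size $S$ is PPAD-hard.*

*Proof.* Take a game from (F4) with $d$ players. Let $\pi_i(p)$ be player $i$'s advantage of action $1$ over action $0$, extended affinely to $p\in\mathbb R^d$. Its linear coefficients have absolute sum at most $6$. Put $F_i(p)=\operatorname{clamp}(p_i+\pi_i(p))$, and fix a positive rational $\eta\le\varepsilon_0/7$.

Suppose $\|F(p)-p\|_\infty\le\eta$. Then $F_i(p)<1$ implies $\pi_i(F(p))\le7\eta$, and $F_i(p)>0$ implies $\pi_i(F(p))\ge-7\eta$. So $F(p)$ is an $\varepsilon_0$-NE. Call such a point $p$ a solution.

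Let $\gamma=\delta/5$ and $k=\lceil\log_2(1/\gamma)\rceil$. The adversary's actions are the tuples $b\in([d]\times\{+,-\})^k$. Put $w^0=y$. For $j=1,\dots,k$, let $\mu^j$ be the marginal of $w^{j-1}$ on coordinate $j$, and define
$$p_i^j=\frac d\gamma\big(\mu_{i,+}^j-\mu_{i,-}^j\big),\qquad g_{i,\pm}^j=\operatorname{clamp}\Big(\pm\frac{F_i(p^j)-p_i^j}\eta\Big),\qquad w_b^j=\min\{w_b^{j-1},g_{b_j}^j\}.$$
Let $G_b(y)=\min_jg_{b_j}^j$.

For each $i$, at most one of $g_{i,+}^j$ and $g_{i,-}^j$ is positive. In the first case $p_i^j<1$, and in the second $p_i^j>0$. Either way, the sign with positive $g^j$ has $\mu^j$-mass at most $\frac12(\mu_{i,+}^j+\mu_{i,-}^j)+\frac\gamma{2d}$. Hence $\|w^j\|_1\le\frac12\|w^{j-1}\|_1+\frac\gamma2$, and
$$G(y)\cdot y\le\sum_b\min\{G_b(y),y_b\}=\|w^k\|_1\le2^{-k}+\gamma\le2\gamma.$$
If no $p^j$ is a solution, then every $g^j$ has a coordinate equal to $1$, so $\max_bG_b(y)=1$.

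The circuit for $G$ has depth $O(k)$, and $J$ and $\Gamma$ are polynomial. So Lemma 1 has error at most $\gamma$ for an inverse-polynomial $\varepsilon$. A profile with $R_T\le\varepsilon$ then has $R_n\ge1-4\gamma>1-\delta$, unless some $p^j$ is a solution. ∎

## 5 Efficient Computation with Constant Team Regret

For a fixed $y$, choosing the best $x$ is a linear program. If its value is too large, the dual supplies an adversary strategy $z$, and we move $y$ a small step toward $z$. We show that this can happen only a bounded number of times in a row.

### 5.1 Tests and Window Weights

Fix rationals $s,\delta\in(0,1)$. If $s>1-\delta/2$, then $s^2+\delta\ge1$, and any $x$ together with a best response is an $(s^2+\delta,0)$-CoE. So assume $s\le1-\delta/2$, and put
$$\alpha=s^2+\frac\delta4,\quad\Lambda=\frac4\delta,\quad r=\Big\lceil\frac s{(1-s)\delta}\Big\rceil,\quad\theta=\frac s{(1-s)r}\le\delta,\quad M=r+\Big\lceil\frac{8r\Lambda}\delta\Big\rceil.$$
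Note that $M=O(\delta^{-4})$ does not depend on the game.

**Definition 2.** A **test** $\tau=(z,\lambda,\sigma)$ consists of a strategy $z\in\Delta([K])$, weights $\lambda_i\ge0$ with $\sum_{i\in T}\lambda_i\le\Lambda$, and a deviation $\sigma_i$ for each $i\in T$. Its value at $(x,y)$ is
$$P_\tau(x,y)=u_n(x,z)-u_n(x,y)+\sum_{i\in T}\lambda_i\big(D_{i,\sigma_i}(x,y)-\alpha\big).$$

In the coordinates $(z,\lambda_i,\lambda_i\sigma_i)$, the tests form a polytope with a polynomial description. The value is affine in these coordinates and affine in $x$. Moreover,
$$P(x,y):=\max_\tau P_\tau(x,y)=R_n(x,y)+\Lambda\big(R_T(x,y)-\alpha\big)_+.$$
Since $1-s+\delta\le2$ and $\alpha+2/\Lambda\le s^2+\delta$,
$$P(x,y)\le1-s+\delta\quad\Longrightarrow\quad(x,y)\text{ is an }(s^2+\delta,\ 1-s+\delta)\text{-CoE}.\tag{2}$$

We will average tests over windows of $r+1$ consecutive steps, indexed by their age $j=0,\dots,r$. Define a probability vector $p$, a matrix $Q$ and numbers $c_j$ by
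$$p_0=1-s,\qquad p_j=\theta(1-s)=s/r\quad(j\ge1),$$
$$Q_{jk}=(1-\theta)^{|j-k|},\qquad c_j=(\mathbf e_j-p)^\top Q(\mathbf e_j-p),$$
where $\mathbf e_j$ is the $j$th unit vector.

**Lemma 2.** *We have $c_j\ge0$ for all $j$, and $\sum_jp_jc_j\le\min(\alpha,1)$. Every probability vector $q$ on $\{0,\dots,r\}$ satisfies*
$$1-q^\top Qq\le\sum_jq_jc_j.$$

*Proof.* The matrix $Q$ is the covariance matrix of a stationary first-order autoregressive sequence, so it is positive semidefinite. This gives $c_j\ge0$. Since $Q_{jj}=1$,
$$\sum_jq_jc_j=1-2q^\top Qp+p^\top Qp=1-q^\top Qq+(q-p)^\top Q(q-p).$$
This proves the last claim. It also shows that $\sum_jp_jc_j=1-p^\top Qp\le1$.

For $j\ge1$, summing a geometric series gives $\sum_{k<j}p_k(1-\theta)^{j-k}=(1-s)(1-\theta)$. Therefore
$$p^\top Qp=(1-s)^2+\theta s(1-s)+2s(1-s)(1-\theta)=1-s^2-\theta s(1-s).$$
Hence $\sum_jp_jc_j=s^2+\theta s(1-s)\le\alpha$. ∎

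### 5.2 Correlated Equilibria with Different Beliefs

Let $\tau_t=(z_t,\lambda_t,\sigma_t)$, for $t=0,\dots,M$, be arbitrary tests. Let $y_0$ be uniform, and set
$$y_{t+1}=(1-\theta)y_t+\theta z_t.\tag{3}$$

For each window endpoint $e\in\{r,\dots,M\}$, give team player $i$ the belief
$$\bar y_{e,i}=\frac{\sum_{j=0}^rp_j\lambda_{e-j,i}\,y_{e-j}}{\sum_{j=0}^rp_j\lambda_{e-j,i}}.$$
If the denominator is zero, choose her belief arbitrarily. Let $\mathcal G_e$ be the game among the team players in which $i$ has utility $u_i(\cdot,\bar y_{e,i})$. Although the players disagree about the adversary, this is an ordinary finite game, so it has a CE.

**Lemma 3.** *For each $e$, let $x_e$ be an $\eta$-CE of $\mathcal G_e$. Then there are $e$ and $t\in\{e-r,\dots,e\}$ such that*
$$P_{\tau_t}(x_e,y_t)\le1-s+\Lambda\eta+\delta/4.$$

*Proof.* We bound a weighted average of these values.

*The adversary's terms.* Fix $e$. By (3), $\theta(z_t-y_t)=y_{t+1}-y_t$. The sum over the window therefore telescopes:
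$$\sum_{j=0}^rp_j(z_{e-j}-y_{e-j})=(1-s)\big[(z_e-y_e)+(y_e-y_{e-r})\big]=(1-s)(z_e-y_{e-r}).$$
Since utilities lie in $[0,1]$,
$$\sum_jp_j\big(u_n(x_e,z_{e-j})-u_n(x_e,y_{e-j})\big)\le1-s.\tag{4}$$

*One team player's terms.* Fix $i$ with $w=\sum_jp_j\lambda_{e-j,i}>0$, and put $q_j=p_j\lambda_{e-j,i}/w$. Her belief is $\bar y=\sum_jq_jy_{e-j}$. Define $g_j\in[0,1]^K$ by
$$g_j(b)=u_i\big(x_e^{\,i,\sigma_{e-j,i}},b\big).$$
The $\eta$-CE condition gives $u_i(x_e,\bar y)\ge g_j\cdot\bar y-\eta$ for every $j$.

By (3), the later of $y_{e-j}$ and $y_{e-k}$ is a mixture that gives weight $Q_{jk}$ to the earlier one. Hence $g_j\cdot(y_{e-j}-y_{e-k})\le1-Q_{jk}$. It follows that
$$\begin{aligned}
\sum_jq_jD_{i,\sigma_{e-j,i}}(x_e,y_{e-j})
&=\sum_jq_j\,g_j\cdot y_{e-j}-u_i(x_e,\bar y)\\
&\le\eta+\sum_{j,k}q_jq_k\,g_j\cdot(y_{e-j}-y_{e-k})\\
&\le\eta+1-q^\top Qq\\
&\le\eta+\sum_jq_jc_j,
\end{aligned}$$
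where the last step is Lemma 2. Subtract $\alpha$ and multiply by $w$:
$$\sum_jp_j\lambda_{e-j,i}\big(D_{i,\sigma_{e-j,i}}(x_e,y_{e-j})-\alpha\big)\le\sum_jp_j\lambda_{e-j,i}(\eta+c_j-\alpha).\tag{5}$$
If $w=0$, both sides of (5) vanish.

*Summing over windows.* Write $B_t=\sum_i\lambda_{t,i}\le\Lambda$. Adding (4) and (5) over all team players and all windows gives
$$\sum_{e=r}^M\sum_{j=0}^rp_jP_{\tau_{e-j}}(x_e,y_{e-j})\le(M-r+1)(1-s+\Lambda\eta)+\sum_{t=0}^MB_t\sum_{j:\ r\le t+j\le M}p_j(c_j-\alpha).$$
If $r\le t\le M-r$, the last inner sum runs over all $j$, so it is nonpositive by Lemma 2. For each of the other $2r$ values of $t$, it is at most $\sum_jp_jc_j\le1$, because $c_j\ge0$. The last term is therefore at most $2r\Lambda$.

The weights on the left sum to $M-r+1$, and $2r\Lambda/(M-r+1)\le\delta/4$. Some term is at most the weighted average, which proves the lemma. ∎

### 5.3 Polynomial-Time Computation

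**Theorem 4.** *For rationals $s,\delta\in(0,1)$, an $(s^2+\delta,\ 1-s+\delta)$-CoE of a normal-form adversarial team game is computable in time polynomial in the input size and $1/\delta$.*

*Proof.* Start with uniform $y_0$. For $t=0,\dots,M$, do the following.

1. Solve $\min_x\max_\tau P_\tau(x,y_t)$ by linear programming. If the value is at most $1-s+\delta$, output an optimal $x$ together with $y_t$.
2. Otherwise, take a test that attains $\max_\tau\min_xP_\tau(x,y_t)$. Round its strategy $z$ to a distribution $z_t$ with denominator $\lceil4K/\delta\rceil$, at total variation distance at most $\delta/4$. Call the resulting test $\tau_t$.
3. Define $y_{t+1}$ by (3).

Any output is correct by (2). Suppose there is no output. By the minimax theorem and the rounding bound,
$$P_{\tau_t}(x,y_t)>1-s+3\delta/4\qquad\text{for all }t\text{ and all }x.$$
This contradicts Lemma 3, applied to exact CEs of the games $\mathcal G_e$.

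The rounding keeps the bit length of every $y_t$ polynomial. So the algorithm solves $O(\delta^{-4})$ linear programs of polynomial size. ∎

**Corollary 1.** *A $0.382$-CoE of a normal-form adversarial team game is computable in polynomial time, for any number of team players.*

*Proof.* At $s=(\sqrt5-1)/2$ we have $s^2=1-s=(3-\sqrt5)/2<0.38197$. Apply Theorem 4 with a nearby rational $s$ and a small constant $\delta$. ∎

**Key insight.** The dual can blame different team players at different steps. We let each player respond to the steps at which she is blamed, and a single CE accommodates all these beliefs. Lemma 2 then bounds her gain linearly in her dual weights, so the size of the team drops out.

### 5.4 Succinct Games

In a succinct game, the linear programs above have exponentially many variables. Since Lemma 3 holds for arbitrary tests, we can learn the tests instead.

**Theorem 5.** *Fix rationals $s,\delta\in(0,1)$. An $(s^2+\delta,\ 1-s+\delta)$-CoE of a succinct adversarial team game is computable in expected polynomial time. In particular, so is a $0.382$-CoE.*

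*Proof.* For each $t\in\{0,\dots,M\}$, keep an online learner over the polytope of tests and a list $X_t$, initially empty. By (F2), there is a polynomial $H$ such that $H$ rounds give average regret at most $\delta/4$. Repeat the following steps.

1. Read the learners' current tests $\tau_t$, and compute the strategies $y_t$ by (3).
2. Using (F1), compute a $\frac\delta{4\Lambda}$-CE $x_e$ of each $\mathcal G_e$. A utility of $\mathcal G_e$ takes $K$ evaluations of the input circuit.
3. Find $e$ and $t$ with $P_{\tau_t}(x_e,y_t)\le1-s+\delta/2$. They exist by Lemma 3.
4. Append $x_e$ to $X_t$, and give learner $t$ the reward function $\tau\mapsto P_\tau(x_e,y_t)$. Reset all learners and lists with index greater than $t$.
5. If $|X_t|=H$, output $(\bar x,y_t)$, where $\bar x$ is the average of $X_t$.

The strategy $y_t$ depends only on learners with smaller index, so it stays fixed while $X_t$ grows. At termination, the regret bound gives
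$$P(\bar x,y_t)=\max_\tau\frac1H\sum_{x\in X_t}P_\tau(x,y_t)\le1-s+\frac{3\delta}4.$$
The output is therefore correct by (2).

Each iteration increases $(|X_0|,\dots,|X_M|)$ lexicographically. There are thus at most $H^{M+1}$ iterations, and $M$ is a constant. ∎

## 6 Discussion

### 6.1 Relationship to Approximate NE

The constant $(3-\sqrt5)/2$ is familiar from two-player games, where Daskalakis, Mehta and Papadimitriou [8] and Bosse, Byrka and Markakis [5] reached it by different arguments. The idea of building new strategies from the dual of a regret-minimizing linear program is due to Tsaknakis and Spirakis [17]. Deligkas, Fasoulakis and Markakis [9] refined their method to reach $1/3+\delta$. For a team of one, that result is stronger than Corollary 1.

With two or more team players, we know of no earlier guarantee below $1/2$. For three-player NE, the best bound we know is $1/2+\delta$ [13]. The standard extension to one more player turns a guarantee $\varepsilon$ into $1/(2-\varepsilon)$ [5]. Theorem 4 avoids this loss by correlating the team. Its new ingredients are the telescoping window (4) and the player-specific beliefs in Lemma 3.

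### 6.2 Complexity Remarks

The hardness proof in [19] embeds a two-player game, so it needs an adversary with many actions. Indeed, for a team of one and fixed $K$, an exact equilibrium can be found in polynomial time by vertex enumeration. Theorem 2 shows that a second team player changes this: with three adversary actions and exponentially small team regret, any constant adversary regret below $1/3$ is already hard.

Recent hardness results for team zero-sum games [3] concern teammates who share a utility and randomize independently. A closer parallel is the constant-expectation CE [1], another concept between NE and CE. It has an FPTAS for a fixed number of players but is PPAD-hard at exponentially small error.

Lemma 1 uses only deviations that ignore the recommendation. Theorems 2 and 3 therefore also hold for the Coarse CoE of [19], while our algorithms meet the stronger CE constraints.

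### 6.3 Future Work

(i) **The best constant.** We do not claim that $0.382$ is optimal. Whether $1/3+\delta$ is attainable for all team sizes remains open.

(ii) **The square root.** Theorems 2 and 3 need team regret that shrinks with the input. They do not show that the rate $1-\Theta(\sqrt\varepsilon)$ is optimal for small constant $\varepsilon$.

(iii) **Faster succinct algorithms.** The exponent in Theorem 5 depends on $\delta$. We do not know whether time polynomial in $1/\delta$ is possible.

## 7 Conclusion

We studied how regret can be traded between a heterogeneous team and its adversary. In normal-form games with fixed $K\ge3$ and exponentially small team regret, improving adversary regret $1-2/K$ by any constant is PPAD-hard. With team regret $\varepsilon+\delta$, adversary regret $1-\sqrt\varepsilon+\delta$ is attainable in time polynomial in the input size and $1/\delta$. Balancing the two gives a $0.382$-CoE for teams of any size, and a randomized algorithm extends this guarantee to succinct games.
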